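\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\CR}{\mathsf{CR}^*}
\newcommand{\OC}{\textsf{OC}\xspace}
\newcommand{\TP}{\textsf{TopPursuit}\xspace}
\newcommand{\OCK}{\textsc{OC-Known}\xspace}
\newcommand{\OCN}{\textsc{OC-Notice}\xspace}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hL}{\hat L}

\title{The Effective Horizon Matters: Sharp Competitive Ratios for\\ Online Conversion with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a player who sells $k$ units of a divisible resource over $T$ steps, at most $b$ units per step, at bounded prices revealed online. Let $A(T)$ be the classical optimal competitive ratio without the rate limit. The best previous guarantee with the rate limit was $A(T-\lceil k/b\rceil+1)$. We give an explicit algorithm whose ratio is at most $A(bT/k)$, which can be smaller by an unbounded factor. The algorithm is exactly optimal, even among randomized algorithms, whenever $k/b$ is an integer dividing $T$. For every horizon and every price range, it is within an additive $1/10$ of optimal when $k/b$ is an integer and within $1/e$ in general, and the gap vanishes as $bT/k$ grows. We also obtain the exact first-order dependence of the optimal ratio on the horizon for every $k/b$, and a polynomial-time scheme that approaches the optimal ratio arbitrarily closely for all parameters.
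\end{abstract}

\section{Introduction}

In online conversion (\OC), a player holds $k$ units of a resource and sees one price per step. Each sale is final and is made before the next price appears. The model goes back to currency trading and price search \cite{EFKT,LPS}. In energy applications it comes with a \emph{box constraint}: a battery can deliver at most $b$ units in one step \cite{Sun,Lech,Wang}.

Suppose the ratio of the largest to the smallest possible price is $\theta$, and the horizon $T$ is known. Without box constraints, El-Yaniv, Fiat, Karp and Turpin \cite{EFKT} showed that the optimal competitive ratio is $A(T)$, where $A(s)$ is the root of
\begin{equation}\label{eq:A}
\alpha=s\left[1-\Big(\frac{\alpha-1}{\theta-1}\Big)^{1/s}\right].
\end{equation}
With box constraints, the main theorem of Wang, Nourmohammadi Sigaroudi, Sun, Ardakanian and Tan \cite[Theorem~1]{Wang} states the ratio $A(T-\lceil k/b\rceil+1)$. They observe that it is asymptotically optimal for large $T$ or large $b$. Their bound removes from the horizon the final steps that are needed to empty the inventory. However, the box constraint also slows down the offline optimum, which needs $k/b$ steps to exploit any price level. This suggests the following question.
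\begin{center}
How much is a known horizon worth when both the player and\\ the offline optimum are limited in rate?
\end{center}

We show that the horizon should be \emph{divided} by $k/b$. Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}
\item We give a deterministic algorithm, \TP, with an explicit ratio $\ha\le A(bT/k)$. This is strictly below the bound of \cite{Wang} whenever $k/b\ge2$ and $T>\lceil k/b\rceil$, and the quotient of the two bounds is unbounded. An upper bound on $T$ together with a last-minute notice suffices to run the algorithm.
\item We prove finite-horizon lower bounds that take the box constraint into account. They match $\ha$ when $k/b$ is an integer dividing $T$, and are always within an additive $1/e$ of it. They determine the first-order effect of the horizon for every $k/b$. They also show that the bound of \cite{Wang} cannot hold for some fractional values of $k/b$.
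\item For the parameters where we do not obtain a closed form for the optimum, we show how to compute a $(1+\varepsilon)$-optimal online algorithm in time polynomial in $T$, for each fixed $\varepsilon$ and uniformly in $k$, $b$ and $\theta$.
\end{itemize}

The main idea is to split the price sequence adaptively into $k/b$ subsequences, each of which behaves like an instance without box constraints. The adversary controls the lengths of these subsequences, but concavity shows that equal lengths are the worst case.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\bf Paper&\bf Parameters&\bf Ratio&\bf Distance to the optimum\\
\midrule
\cite{EFKT}&$b\ge k$&$A(T)$&$0$\\
\cite{Wang}&$1<k/b<T$ (see Remark~\ref{rem:frac})&$A(T-\lceil k/b\rceil+1)$&can be an unbounded factor\\
\midrule
This paper&$k/b$ an integer dividing $T$&$A(bT/k)$&$0$\\
&$k/b$ an integer&$\ha\le A(bT/k)$&$<1/10$ and $O_\theta((k/(bT))^4)$\\
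&all $1\le k/b<T$&$\ha\le A(bT/k)$&$<1/e$ and $O_\theta((k/(bT))^2)$\\
&all $1\le k/b<T$&Theorem~\ref{thm:scheme}&factor $1+\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Guarantees for \OC with a known horizon.}\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Online conversion and the horizon.}
If the player is only notified when the horizon is about to end, the optimal ratio is $1+W((\theta-1)/e)$, where $W$ is the Lambert function \cite{EFKT,Lech,Wang}. With no information on the horizon it is $1+\ln\theta$ \cite{Lin,Sun}. Neither value depends on $b$. The guarantees of Lorenz, Panagiotou and Steger \cite{LPS} for $k$-max search, the version with indivisible units, do not depend on $T$. Recently, Bibbens et al.\ \cite{Bib} obtained order-optimal ratios for a purchasing problem with a known horizon in which the peak rate is charged for rather than capped. For a known horizon and a hard cap, we know of no improvement on \cite{Wang}.

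\paragraph{Techniques.}
Selling just enough to be safe against a price crash is the threat-based principle of \cite{EFKT}. Tracking a fixed fraction of the increments of an offline optimum is the CR-Pursuit method of Lin et al.\ \cite{Lin}. Our selling rule combines the two, and our forced phase is taken from \cite{Wang}. Keeping a list of the best values seen so far is familiar from ad allocation with free disposal \cite{Feld}. Our lower bound uses prices that rise and then crash, as in \cite{EFKT,Wang}, and combines the resulting constraints by linear programming duality, in the spirit of \cite{Fuji}. Approximation schemes for competitive ratios were introduced by G\"unther et al.\ \cite{GMMW}. What is new here is the finite-horizon analysis through an adaptive partition, together with the instances that match it.

\section{Problem Statement}

\subsection{Online Conversion with Box Constraints}

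An instance is a sequence $\sigma=(p_1,\dots,p_T)$ in a known interval $[p_{\min},p_{\max}]$, where $p_{\min}>0$ and $\theta=p_{\max}/p_{\min}>1$. After seeing $p_t$, the player sells $x_t$ units. The offline optimum is
\[
\OPT(\sigma)=\max\Big\{\sum_{t=1}^Tp_tx_t:\ \sum_{t=1}^Tx_t\le k,\ \ 0\le x_t\le b\Big\}.
\]
An online algorithm obeys the same constraints. It is \emph{$\alpha$-competitive} if $\alpha\,\mathbb E[\ALG(\sigma)]\ge\OPT(\sigma)$ for every fixed $\sigma$, where $\ALG(\sigma)$ is its profit.

If $k\ge bT$, selling $b$ at each step is optimal, and $b>k$ is equivalent to $b=k$. We therefore assume $1\le k/b<T$, and write
\[
m=k/b,\qquad n=\lfloor m\rfloor,\qquad M=\lceil m\rceil\le T,\qquad \gamma=m-n.
\]
Put $c_n=1-\gamma$, $c_{n+1}=\gamma$ and $w_j=jc_j/m$. Sums over $j$ always range over the set $\{n,M\}$, which has one element when $m$ is an integer. Thus $\sum_jc_j=\sum_jw_j=1$. If $S_j$ denotes the sum of the $j$ largest entries of a list, the greedy offline solution gives
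\begin{equation}\label{eq:opt}
\OPT(\sigma)=b\sum_jc_jS_j(\sigma).
\end{equation}

\subsection{Horizon Models}

We consider the two models in the main theorem of \cite{Wang}, adding an optional bound on the horizon to the second.
\begin{itemize}
\item \OCK: the player knows $T$. We write $\CR$ for the infimum of the competitive ratios of all online algorithms in this model, including randomized ones.
\item \OCN: the player knows only that $m\le T\le\bar T$, where $\bar T$ may be infinite. At the first step $t$ at which the intended sale would leave more than $b(T-t)$ units, the player is told $T$ and may revise that sale.
\end{itemize}

\section{An Algorithm for \OCK and \OCN}

We begin with the function that bounds how much resource the algorithm uses.

\subsection{Consumption Functions}

For $y,L\ge0$, $s>0$ and $\alpha\in(1,\theta]$, let
\[
g(y)=1-e^{-y},\qquad f_s(L)=s\,g(L/s),\qquad f_0(L)=0,\qquad L(\alpha)=\ln\frac{\theta-1}{\alpha-1}.
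\]
For $L>0$,
\begin{equation}\label{eq:der}
\frac{\partial f_s(L)}{\partial s}=\int_0^{L/s}ye^{-y}\,dy\in\Big(0,\frac{L^2}{2s^2}\Big].
\end{equation}
Hence $f_s(L)$ is concave and strictly increasing in $s\ge0$, and it tends to $L$ as $s\to\infty$. Equation~\eqref{eq:A} reads $\alpha=f_s(L(\alpha))$. So $A(s)$ increases strictly from $A(1)=1$ towards $A_\infty=1+W((\theta-1)/e)$, the root of $\alpha=L(\alpha)$. Also $A(s)\le s$.

\begin{definition}[\textbf{Consumption Function}]\label{def:U}
Let $F_s(L)$ interpolate $f_s(L)$ linearly between integer values of $s$. That is, $F_{N+\eta}=(1-\eta)f_N+\eta f_{N+1}$ for integers $N\ge0$ and $\eta\in[0,1)$. The consumption function is
\[
U(L)=\sum_jw_jF_{T/j}(L).
\]
We let $\ha$ be the root in $(1,\theta)$ of $\alpha=U(L(\alpha))$, and put $\hL=L(\ha)$.
\end{definition}

The root exists and is unique because $U(L(\alpha))$ decreases continuously from $\sum_jw_jT/j=T/m>1$ to $0$ on $(1,\theta]$. The function $F_s(L)$ is concave and nondecreasing in $s$, and $F_s\le f_s$. By Jensen's inequality,
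\begin{equation}\label{eq:U}
U(L)\le\sum_jw_jf_{T/j}(L)\le f_{T/m}(L),\qquad\text{and therefore}\qquad \ha\le A(T/m)\le T/m.
\end{equation}

\subsection{How \TP Works}

Algorithm~\ref{alg} stores the $M$ highest prices seen so far, starting from $M$ artificial prices equal to $\alpha p_{\min}$. Each unit will eventually earn at least $p_{\min}$, and this base income is a $1/\alpha$ fraction of the offline value of the artificial prices. When a new price raises the offline value of the stored list, the algorithm sells enough for its income above $p_{\min}$ to cover a $1/\alpha$ fraction of the increase. It sells more only when the deadline requires it.

\begin{algorithm}[ht]
\caption{\TP with parameter $\alpha\in(1,\theta]$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $k_0=k$, and let the multiset $H$ consist of $M$ copies of $\alpha p_{\min}$.
\FOR{$t=1,\dots,T$}
\STATE Observe $p_t$. With $h_j$ the $j$-th largest element of $H$, compute
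\[
x_t^*=\frac b\alpha\sum_jc_j\,\frac{(p_t-h_j)^+}{p_t-p_{\min}}\qquad(x_t^*=0\text{ if }p_t=p_{\min}).
\]
\STATE Sell $\bar x_t=\max\{x_t^*,\ k_{t-1}-b(T-t)\}$ and set $k_t=k_{t-1}-\bar x_t$.
\STATE Insert $p_t$ into $H$, then delete one smallest element of $H$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Competitive Ratios}

\begin{theorem}\label{thm:main}
For \OCK with any $\theta>1$ and $1\le k/b<T$, \TP with $\alpha=\ha$ is feasible and $\ha$-competitive, and $\ha\le A(bT/k)$. Moreover:
\begin{enumerate}
\item[(i)] If $k/b$ is an integer dividing $T$, then $\CR=\ha=A(bT/k)$. That is,
\[
\CR=\frac{bT}{k}\left[1-\Big(\frac{\CR-1}{\theta-1}\Big)^{k/(bT)}\right].
\]
\item[(ii)] If $k/b$ is an integer, then $\ha-\CR<1/10$. If also $N=\lfloor bT/k\rfloor\ge2$, then
\[
\ha-\CR\le\frac{\ln^2(4\theta)}{8N^4}.
\]
\item[(iii)] For every $k/b$, we have $\ha-\CR<1/e$. If also $T\ge2M$, then
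\[
\ha-\CR\le\frac12\Big(\frac{M\ln(4\theta)}{T-M}\Big)^2.
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof} proves the guarantee and part (i). Parts (ii) and (iii) are proved in Appendices~\ref{app:int} and~\ref{app:gen}. The following consequences are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] If $k/b\ge2$ and $T>\lceil k/b\rceil$, then $\ha<A(T-\lceil k/b\rceil+1)$. The quotient $A(T-\lceil k/b\rceil+1)/\ha$ is unbounded over the choice of parameters.
\item[(b)] For fixed $\theta$, uniformly over all real $m\ge1$ and all $T\ge2M$,
\[
\CR=A_\infty-\frac{A_\infty(A_\infty-1)}{2T}\Big(m+\frac{\gamma(1-\gamma)}m\Big)+O_\theta\Big(\frac{m^2}{T^2}\Big).
\]
\item[(c)] Theorem~\ref{thm:main} holds for \OCN with a finite integer bound $\bar T>m$, with $\bar T$ in place of $T$. For $\bar T=\infty$, \TP with $\alpha=A_\infty$ is $A_\infty$-competitive.
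\item[(d)] Theorem~\ref{thm:main} holds for randomized $k$-max search, where $b=1$, $k$ is an integer and $x_t\in\{0,1\}$, after randomized rounding of \TP. In particular, the optimal randomized ratio is $A(T/k)$ when $k$ divides $T$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:frac}
Part (a) covers every integer $k/b$ with $1<k/b<T$. For fractional $k/b$, some restriction is necessary because the formula of \cite{Wang} can fall below $\CR$. For $T=2$, $k=3$ and $b=2$ it gives $A(1)=1$. Yet after a first price strictly inside the range, matching $\OPT$ requires $x_1=2$ if $p_2=p_{\min}$ and $x_1=1$ if $p_2=p_{\max}$. More generally, for every $T\ge2$ we have $\CR\to A(T)$ as $k/b\downarrow1$, whereas that formula gives $A(T-1)$; see Appendix~\ref{app:cor}.
\end{remark}

\textbf{Implications of Theorem~\ref{thm:main}.}
The optimal ratio never exceeds $bT/k$, however volatile the prices are. For $\theta=100$, $T=20$ and $k/b=10$, the bound of \cite{Wang} is $A(11)\approx3.21$, while the optimum is $A(2)=20/11\approx1.82$. The difference persists for long horizons. By part (b), the first-order gain over $A_\infty$ is at least $k/b$ times the gain without box constraints, whereas for fixed $k/b$ the earlier bound has the same first-order term as $A(T)$. Part (c) contains the \OCN statement of \cite[Theorem~1]{Wang} as the case $\bar T=\infty$.

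\section{Proof of Theorem~\ref{thm:main}: The Guarantee and Exact Optimality}\label{sec:proof}

In all proofs we rescale so that $b=1$ and $p_{\min}=1$. Then $k=m$ and $p_t\in[1,\theta]$.

\subsection{Step 1: An Adaptive Partition of the Horizon}

The proposals $x_t^*$ depend only on the prices, so we can bound them separately from the forced sales.

\begin{lemma}[\textbf{Total Consumption}]\label{lem:budget}
For $\alpha\in(1,\theta]$ and any sequence of at most $T$ prices,
\[
0\le x_t^*\le\frac1\alpha\qquad\text{and}\qquad\sum_tx_t^*\le\frac m\alpha\,U(L(\alpha)).
\]
\end{lemma}

\begin{proof}
The first claim follows from $h_j\ge\alpha>1$ and $\sum_jc_j=1$.

For the second, write $L=L(\alpha)$ and fix $j\in\{n,M\}$. Create $j$ registers, each initially holding $\alpha$. Assign step $t$ to a register with the smallest content $h$, and replace that content by $h'=\max\{h,p_t\}$. By induction the registers hold the $j$ largest elements of $H$, so $h=h_j$. The fraction that multiplies $c_j$ in $x_t^*$ is
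\[
\frac{(p_t-h_j)^+}{p_t-1}=1-\frac{h-1}{h'-1}=g\Big(\ln\frac{h'-1}{h-1}\Big),
\]
where all three expressions are $0$ if $p_t\le h$.

Suppose register $i$ receives $T_i$ steps. Its content starts at $\alpha$ and never exceeds $\theta$. The logarithms belonging to its steps are therefore nonnegative and sum to at most $L$. Since $g$ is concave and increasing, these steps contribute at most $f_{T_i}(L)$. This equals $F_{T_i}(L)$ because $T_i$ is an integer. As $\sum_iT_i\le T$, concavity and monotonicity of $s\mapsto F_s(L)$ give
\[
\sum_t\frac{(p_t-h_j)^+}{p_t-1}\le\sum_{i=1}^jF_{T_i}(L)\le jF_{T/j}(L).
\]
Multiply by $c_j/\alpha$, use $jc_j=mw_j$, and sum over $j$.
\end{proof}

\subsection{Step 2: Feasibility and Profit}

\begin{lemma}\label{lem:profit}
If $m\le T$ and $\sum_tx_t^*\le m$ on an instance $\sigma$, then Algorithm~\ref{alg} is feasible on $\sigma$, sells exactly $m$ units, and earns at least $\OPT(\sigma)/\alpha$.
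\end{lemma}

\begin{proof}
Let $\tau$ be the first step with $k_{\tau-1}-(T-\tau)>x_\tau^*$, or $\tau=T+1$ if there is none. Before $\tau$ we have $\bar x_t=x_t^*$, and hence $0\le k_t\le T-t$ for $0\le t<\tau$. If $\tau\le T$, then $\bar x_\tau=k_{\tau-1}-(T-\tau)\in(0,1]$ and $k_\tau=T-\tau$. Since $x_t^*\le1$, every later sale equals $1$. In both cases all sales lie in $[0,1]$ and $k_T=0$.

Let $H_t$ be the multiset after step $t$, and let $\Phi_t=\sum_jc_jS_j(H_t)$. Then $\Phi_0=\alpha m$, and $\Phi_T\ge\OPT(\sigma)$ by \eqref{eq:opt}. Also
\[
\Phi_t-\Phi_{t-1}=\sum_jc_j(p_t-h_j)^+=\alpha(p_t-1)x_t^*.
\]
Using $\sum_t\bar x_t=m$ and $\bar x_t\ge x_t^*$, we obtain
\[
\ALG(\sigma)=m+\sum_t(p_t-1)\bar x_t\ge m+\frac{\Phi_T-\Phi_0}\alpha=\frac{\Phi_T}\alpha\ge\frac{\OPT(\sigma)}\alpha.\qedhere
\]
\end{proof}

For $\alpha\in[\ha,\theta]$ we have $U(L(\alpha))\le\alpha$. By Lemmas~\ref{lem:budget} and~\ref{lem:profit}, \TP is feasible and $\alpha$-competitive for every such $\alpha$. Together with \eqref{eq:U}, this proves the first assertion of the theorem.

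\subsection{Step 3: Lower Bounds from Price Profiles}

A \emph{profile} is a sequence $z$ with $0\le z_1\le\dots\le z_T\le\hL$. For $j\in\{n,M\}$, its \emph{increments} and its \emph{value} $G(z)$ are defined by
\[
d_t^{(j)}=\begin{cases}z_1&t\le j,\\ z_t-z_{t-j}&t>j,\end{cases}
\qquad G_j(z)=\frac1j\sum_{t=1}^Tg\big(d_t^{(j)}\big),\qquad G(z)=\sum_jw_jG_j(z).
\]

\begin{lemma}[\textbf{Profile Bound}]\label{lem:lower}
Every profile satisfies $\CR\ge G(z)$. In particular, if all increments of some profile are at least $y\ge0$, then $\CR\ge(T/m)g(y)$.
\end{lemma}

\begin{proof}
Since $\ha>1$ is achievable, it suffices to show that $\alpha\ge G(z)$ whenever a possibly randomized algorithm is $\alpha$-competitive with $\alpha\in(1,\ha]$. Put $q_t=(\alpha-1)e^{z_t}$ for $1\le t\le T$, and $q_t=0$ for $t\le0$. Then $q_t\le(\ha-1)e^{\hL}=\theta-1$, so
\[
\sigma_t=(1+q_1,\dots,1+q_t,1,\dots,1),\qquad 1\le t\le T,
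\]
are valid instances of length $T$.

Let $x_i$ be the expected sale at step $i$ on $\sigma_T$, so that $\sum_ix_i\le m$. Since the algorithm is online, $x_i$ is also the expected sale at step $i$ on $\sigma_t$ for all $t\ge i$. At most $m$ units are sold on $\sigma_t$, so the expected profit there is at most $m+\sum_{i\le t}q_ix_i$. By \eqref{eq:opt},
\[
\OPT(\sigma_t)=m+\sum_{i\le t}\Delta_i,\qquad\text{where }\Delta_i=\sum_jc_j(q_i-q_{i-j}).
\]
Competitiveness on $\sigma_t$ thus implies
\[
\sum_{i\le t}(\alpha q_ix_i-\Delta_i)\ge-m(\alpha-1).
\]
Multiply this by $1/q_t-1/q_{t+1}\ge0$ for $t<T$ and by $1/q_T$ for $t=T$, and sum over $t$. The multipliers with $t\ge i$ add up to $1/q_i$, so
\[
\alpha m\ge\alpha\sum_ix_i\ge\sum_i\frac{\Delta_i}{q_i}-me^{-z_1}
=\sum_jc_j\Big[j\,g(z_1)+\sum_{i>j}g(z_i-z_{i-j})\Big]=mG(z).
\]
The last claim follows from $\sum_jw_j/j=1/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
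Let $T=Nm$ with $N$ and $m$ integers. Then $U=f_N$, so $\ha=A(N)$. All increments of the profile $z_t=\lceil t/m\rceil\hL/N$ equal $\hL/N$. Lemma~\ref{lem:lower} gives $\CR\ge f_N(\hL)=\ha$.
\end{proof}

\subsection{Outline of the Remaining Parts}

By Lemma~\ref{lem:lower}, every profile satisfies
\begin{equation}\label{eq:gap}
\ha-\CR\le U(\hL)-G(z).
\end{equation}
Appendices~\ref{app:int} and~\ref{app:gen} construct profiles whose increments are nearly equal, which makes the right side small. They use one more estimate. If $T\ge2M$, then $U\ge f_2$, and so
\begin{equation}\label{eq:L}
\ha\ge A(2)=\frac{2\sqrt\theta}{1+\sqrt\theta},\qquad \hL\le2\ln(1+\sqrt\theta)\le\ln(4\theta).
\end{equation}

\section{An Approximation Scheme for All Parameters}

The remaining gap can be made arbitrarily small at a computational cost. We count arithmetic operations on reals, including $\exp$ and $\ln$.

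\begin{theorem}\label{thm:scheme}
For every $\varepsilon\in(0,1/2]$, every $\theta>1$ and all $1\le k/b<T$, one can construct and run a deterministic $\frac{1+\varepsilon}{1-\varepsilon}\CR$-competitive algorithm for \OCK using $(T/\varepsilon)^{O(\varepsilon^{-2}\ln(1/\varepsilon))}$ operations. The implied constant is absolute.
\end{theorem}

Discretizing the game directly would give an exponent that grows with $\theta$. Our lower bounds remove this dependence. They show that \TP is already nearly optimal when $bT/k$ or $\theta$ is large, and in the remaining cases a bounded number of price levels suffices. The proof is in Appendix~\ref{app:scheme}.

\section{Conclusion and Future Work}

With a rate limit, the value of a known horizon is governed by the effective horizon $bT/k$. When $k/b$ is an integer dividing $T$, the optimal ratio is exactly that of classical one-way trading over $bT/k$ steps. For the other parameters we have explicit two-sided bounds, the first-order asymptotics and an approximation scheme. We have no closed form for $\CR$ in those cases and do not claim that $\ha$ is exactly optimal there. Finding such a formula is open, as is finding a scheme whose running time is polynomial in $1/\varepsilon$.

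\begin{thebibliography}{99}\small
\bibitem{Bib} J.~Bibbens, A.~Lechowicz, N.~Christianson, B.~Sun, M.~Hajiesmaili. Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement. arXiv:2610.31447, 2026.
\bibitem{EFKT} R.~El-Yaniv, A.~Fiat, R.~M.~Karp, G.~Turpin. Optimal search and one-way trading online algorithms. \emph{Algorithmica} 30:101--139, 2001.
\bibitem{Feld} J.~Feldman, N.~Korula, V.~Mirrokni, S.~Muthukrishnan, M.~P\'al. Online ad assignment with free disposal. \emph{WINE}, 2009.
\bibitem{Fuji} H.~Fujiwara, N.~Araki, H.~Yamamoto. One-way trading problems via linear optimization. \emph{J. Oper. Res. Soc. Japan} 63(1):1--30, 2020.
\bibitem{GMMW} E.~G\"unther, O.~Maurer, N.~Megow, A.~Wiese. A new approach to online scheduling: Approximating the optimal competitive ratio. \emph{SODA}, 2013. arXiv:1204.0897.
\bibitem{Lech} A.~Lechowicz et al. Online conversion with switching costs: Robust and learning-augmented algorithms. \emph{SIGMETRICS/Performance}, 2024.
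\bibitem{Lin} Q.~Lin, H.~Yi, J.~Pang, M.~Chen, A.~Wierman, M.~Honig, Y.~Xiao. Competitive online optimization under inventory constraints. \emph{SIGMETRICS}, 2019. arXiv:1901.09161.
\bibitem{LPS} J.~Lorenz, K.~Panagiotou, A.~Steger. Optimal algorithms for $k$-search with application in option pricing. \emph{Algorithmica} 55:311--328, 2009.
\bibitem{Madow} W.~G.~Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.} 20:333--354, 1949.
\bibitem{Sun} B.~Sun, A.~Zeynali, T.~Li, M.~Hajiesmaili, A.~Wierman, D.~H.~K.~Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 4(3), 2020.
\bibitem{Wang} Y.~Wang, H.~Nourmohammadi Sigaroudi, B.~Sun, O.~Ardakanian, X.~Tan. Knowing when to stop matters: A unified framework for online conversion under horizon uncertainty. arXiv:2502.03817, 2025.
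\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}(ii): Integer $k/b$}\label{app:int}

Write $L=\hL$ and $T=Nm+r$ with $0\le r<m$. By part (i), we may assume that $\eta=r/m\in(0,1)$. Then $U(L)=\eta f_{N+1}(L)+(1-\eta)f_N(L)$.

For $1\le i\le m$, the class of steps $i,i+m,i+2m,\dots$ has $N+1$ members if $i\le r$, and $N$ members otherwise. Given $\zeta\in[0,L]$, let
\[
z_{am+i}=\begin{cases}\zeta+\frac aN(L-\zeta)&i\le r,\ \ 0\le a\le N,\\[2pt] \zeta+\frac a{N-1}(L-\zeta)&i>r,\ \ 0\le a\le N-1,\end{cases}
\]
where the second line means $\zeta$ if $N=1$. This sequence is nondecreasing. That is clear for $N=1$, and for $N\ge2$ it follows from $\frac aN\le\frac a{N-1}\le\frac{a+1}N$ for $0\le a\le N-1$. So $z$ is a profile, with
\[
G(z)=\eta\big[g(\zeta)+f_N(L-\zeta)\big]+(1-\eta)\big[g(\zeta)+f_{N-1}(L-\zeta)\big].
\]
We choose $\zeta$ and apply \eqref{eq:gap}.

\paragraph{Case I: $N=1$.}
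Put $u=e^{-L/2}$ and $v=\sqrt\eta$. Then $U(L)=1+v^2-2v^2u-(1-v^2)u^2$. Since $U(L)=\ha>1$, we have $v^2>2v^2u+(1-v^2)u^2\ge u^2$. Hence $\zeta=-\ln(uv)$ lies in $[0,L]$. This choice gives $G(z)=1+v^2-2uv$. Maximizing a quadratic in $u$, and then using $1+v\ge2\sqrt v$, we get
\[
U(L)-G(z)=2v(1-v)u-(1-v^2)u^2\le\frac{v^2(1-v)}{1+v}\le\frac{v^{3/2}(1-v)}2\le\frac15\Big(\frac35\Big)^{3/2}<\frac1{10}.
\]

\paragraph{Case II: $N\ge2$.}
Choose $\zeta=\eta L/(N+1)+(1-\eta)L/N$, and put $y_0=L(N-1)/N^2$. For $\ell\in\{N,N+1\}$, consider the $\ell$ numbers consisting of $\zeta$ and $\ell-1$ copies of $(L-\zeta)/(\ell-1)$. They are all at least $y_0$, and their mean is $L/\ell$. Their squared deviations from the mean sum to $\frac\ell{\ell-1}(\zeta-L/\ell)^2$. Since $|g''|\le e^{-y_0}$ on $[y_0,\infty)$, Taylor expansion at the mean gives
\[
f_\ell(L)-g(\zeta)-f_{\ell-1}(L-\zeta)\le\frac{e^{-y_0}}2\cdot\frac N{N-1}\Big(\zeta-\frac L\ell\Big)^2.
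\]
With $D=L/(N(N+1))$, we have $\zeta-L/(N+1)=(1-\eta)D$ and $\zeta-L/N=-\eta D$. Averaging the two inequalities with weights $\eta$ and $1-\eta$ yields
\[
U(L)-G(z)\le\frac{e^{-y_0}}2\cdot\frac N{N-1}\,\eta(1-\eta)D^2\le\frac{L^2e^{-y_0}}{8N(N-1)(N+1)^2}.
\]
By $(N-1)(N+1)^2\ge N^3$ and \eqref{eq:L}, the right side is at most $\ln^2(4\theta)/(8N^4)$. By $y_0^2e^{-y_0}\le4/e^2$, it is also at most
\[
\frac{N^3}{2e^2(N-1)^3(N+1)^2}\le\frac4{9e^2}<\frac1{10}.
\]
This proves part (ii).\qed

\section{Proof of Theorem~\ref{thm:main}(iii): Arbitrary $k/b$}\label{app:gen}

Write $L=\hL$. By \eqref{eq:U} and \eqref{eq:gap}, it suffices to find a profile for which $f_{T/j}(L)-G_j(z)$ is small for each $j\in\{n,M\}$.

\subsection{The Uniform Bound}

Let $\delta=L/T$ and $z_t=\delta\max\{t,n\}$. Fix $j$ and put $\beta_i=g(j\delta)-g(i\delta)\ge0$ for $1\le i\le j$. The increments are $n\delta$ for $t\le j$, and $\delta\min\{j,t-n\}$ for $t>j$. Since $f_{T/j}(L)=(T/j)g(j\delta)$,
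\[
f_{T/j}(L)-G_j(z)\le\beta_n+\frac1j\sum_{i=j-n+1}^{j-1}\beta_i\le\frac1n\sum_{i=1}^n\beta_i.
\]
The last step uses $\beta_n=0$ when $j=n$. When $j=n+1$ it uses $\beta_n\le\beta_1/n$, which follows from concavity of $g$.

From $ye^{-y}\le1/e$ we get $\beta_i=\int_{i\delta}^{j\delta}e^{-y}\,dy\le e^{-1}\ln((n+1)/i)$. Therefore
\[
\frac1n\sum_{i=1}^n\beta_i\le\frac1{en}\ln\frac{(n+1)^n}{n!}=\frac1{en}\sum_{i=1}^ni\ln\Big(1+\frac1i\Big)<\frac1e.
\]

\subsection{The Bound for Long Horizons}

Suppose $K=T-M\ge1$. Now let $\delta=L/K$ and
\[
z_t=\min\big\{L,\ \delta\,(n+(t-M)^+)\big\}.
\]
The first $M$ entries are equal. The last $M$ entries equal $L$, because $t\ge K+1$ implies $n+t-M\ge K$. For each $j\in\{n,M\}$, telescoping therefore gives $\sum_td_t^{(j)}=jL$. Moreover, each $d_t^{(j)}$ lies in $[0,j\delta]$, and on this interval $g(y)\ge y\,g(j\delta)/(j\delta)$. Hence
\[
G_j(z)\ge\frac{L}{j\delta}\,g(j\delta)=f_{K/j}(L).
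\]
By \eqref{eq:der},
\[
f_{T/j}(L)-f_{K/j}(L)\le\frac Mj\cdot\frac{j^2L^2}{2K^2}\le\frac{M^2L^2}{2K^2}.
\]
With \eqref{eq:L}, this completes the proof of part (iii).\qed

\medskip
We also have $f_{K/j}(L)\ge(K/j)g(jL/T)=(K/T)f_{T/j}(L)$. The same profile thus gives a bound that we use in Appendix~\ref{app:scheme}:
\begin{equation}\label{eq:rel}
\CR\ge(1-M/T)\,\ha.
\end{equation}

\section{Proofs of Corollary~\ref{cor} and Remark~\ref{rem:frac}}\label{app:cor}

\paragraph{Part (a).}
For $m\ge2$ we have $M+1<m+2\le2m$. So $T/m<T-M+1$ holds at $T=M+1$, and hence for all larger $T$. Thus $\ha\le A(T/m)<A(T-M+1)$. For integer $m$ and $T=2m$, we have $\ha=A(2)<2$. On the other hand, $A(m+1)\to A_\infty$ as $m\to\infty$, and $A_\infty\to\infty$ as $\theta\to\infty$.

\paragraph{Part (b).}
All implied constants depend only on $\theta$. For $0\le L\le\ln(4\theta)$ and $s\ge2$, expanding $f$ at the two integers next to $s$ gives $F_s(L)=L-L^2/(2s)+O(s^{-2})$. Put
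\[
\mu=\sum_jw_jj=m+\frac{\gamma(1-\gamma)}m,\qquad\psi(\alpha)=\alpha-L(\alpha).
\]
By \eqref{eq:L} and $M\le2m$, the equation defining $\ha$ becomes
\[
\psi(\ha)=-\frac{\mu\hL^2}{2T}+O(m^2/T^2).
\]
The function $\psi$ is smooth on $[A(2),\theta]$, vanishes at $A_\infty$, and has derivative $\alpha/(\alpha-1)\ge1$. It follows that $\ha=A_\infty+O(m/T)$, and then that $\hL=A_\infty+O(m/T)$. Expanding $\psi$ at $A_\infty$ now gives
\[
\frac{A_\infty}{A_\infty-1}(\ha-A_\infty)=-\frac{\mu A_\infty^2}{2T}+O(m^2/T^2).
\]
Finally, $\CR=\ha+O(m^2/T^2)$ by Theorem~\ref{thm:main}(iii).

\paragraph{Part (c).}
Once $\alpha$ is fixed, Algorithm~\ref{alg} needs $T$ only from the step $\tau$ of Lemma~\ref{lem:profit} onwards, and this is the step at which the notice arrives. Compute $\ha$ from $\bar T$. Lemma~\ref{lem:budget} covers all sequences of length at most $\bar T$, so Lemma~\ref{lem:profit} applies to the actual horizon. The lower bounds carry over because a player who knows that $T=\bar T$ can simulate the notice. For $\bar T=\infty$, use $U(L)\le L$, which holds for every horizon, and $L(A_\infty)=A_\infty$.

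\paragraph{Part (d).}
We use systematic sampling \cite{Madow}. Let $X_t=\sum_{i\le t}\bar x_i$, draw one uniform $\xi\in[0,1)$, and sell $\lfloor X_t+\xi\rfloor-\lfloor X_{t-1}+\xi\rfloor$ units at step $t$. This number lies in $\{0,1\}$ and has mean $\bar x_t$, and the total is exactly $k$. The expected profit is therefore unchanged. The lower bounds already cover randomized algorithms.

\paragraph{The limit in Remark~\ref{rem:frac}.}
All increments of the profile $z_t=t\hL/T$ are at least $\hL/T$. By Lemma~\ref{lem:lower} and \eqref{eq:U}, we have $\ha\ge\CR\ge f_T(\hL)/m\ge\ha/m$. As $m\downarrow1$, the function $U$ converges uniformly to $f_T$. Hence $\ha\to A(T)$, and so $\CR\to A(T)$.\qed

\section{Proof of Theorem~\ref{thm:scheme}}\label{app:scheme}

Let $B=\lceil T/n\rceil$. By \eqref{eq:U}, $\ha\le T/m\le B\le T$.

\paragraph{Case I: $M\le\varepsilon T$ or $\theta\ge B\varepsilon^{-B}$.}
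We claim that $\CR\ge(1-\varepsilon)\ha$. If $M\le\varepsilon T$, this follows from \eqref{eq:rel}. If $\theta\ge B\varepsilon^{-B}$, then
\[
e^{\hL}=\frac{\theta-1}{\ha-1}\ge\frac\theta\ha\ge\varepsilon^{-B}.
\]
All increments of the profile $z_t=\lceil t/n\rceil\hL/B$ are then at least $\hL/B\ge\ln(1/\varepsilon)$. Lemma~\ref{lem:lower} gives $\CR\ge(1-\varepsilon)T/m\ge(1-\varepsilon)\ha$.

Bisection on $[1,\min\{\theta,T\}]$ finds $\alpha\in[\ha,\theta]$ with $\alpha\le(1+\varepsilon)\ha$ in $O(\ln(T/\varepsilon))$ iterations. With this parameter, \TP has the required ratio.

\paragraph{Case II: $M>\varepsilon T$ and $\theta<B\varepsilon^{-B}$.}
Since $n\ge M/2$, we have $B\le\lceil2/\varepsilon\rceil$, and so $\ln\theta=O(\varepsilon^{-1}\ln(1/\varepsilon))$. The set $P$ of integer powers of $1+\varepsilon$ in $[1,\theta]$ therefore has size $R=O(\varepsilon^{-2}\ln(1/\varepsilon))$.

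Consider the finite game in which the adversary picks prices from $P$, the player makes feasible sales that are multiples of $\kappa=\varepsilon/T^2$, and the player's payoff is $\ALG/\OPT$. Let a state record, for each price in $P$, how often it has appeared and how much has been sold at it. The state determines the time, the feasible moves and the final payoff. There are at most $[(T+1)(T^3/\varepsilon+1)]^R$ states. Backward induction thus finds the value $V$ and an optimal deterministic strategy within the stated number of operations.

To bound $V$, take any $\alpha$-competitive algorithm with $\alpha\le\ha$. Replace each sale by its expectation on the given prefix of prices. The constraints and the profit are linear, so this gives a feasible deterministic algorithm with the same ratio. Now round each sale down to a multiple of $\kappa$. Since $\OPT\ge\max_tp_t$ and $\alpha\le T$, the lost profit is at most
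\[
\kappa T\max_tp_t\le\frac\varepsilon T\,\OPT\le\frac\varepsilon\alpha\,\OPT.
\]
So $V\ge(1-\varepsilon)/\alpha$, and taking the infimum over $\alpha$ gives $V\ge(1-\varepsilon)/\CR$.

On an arbitrary instance, round each price down to $P$ and follow the optimal strategy of the finite game. The true profit is at least the profit at the rounded prices. The true optimum is at most $1+\varepsilon$ times the optimum at the rounded prices. The competitive ratio is therefore at most $(1+\varepsilon)/V\le\frac{1+\varepsilon}{1-\varepsilon}\CR$.\qed

\end{document}
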